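# On the Optimal Convergence of Memory-Based Distributed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

In memory-based distributed stochastic gradient descent (M-DSGD), a worker sends only $q$ of $d$ coordinates per iteration. In the rates of Zhao, Gao and Li (2019), and in later refinements for non-smooth problems, a power of $d/q$ multiplies the leading term. We determine the true cost of compression for convex problems. A variant of M-DSGD with momentum $\beta$ has error
$$O\Big(GR\Big(\frac1{\sqrt T}+\frac d{qT}+\frac{\beta}{(1-\beta)T}\Big)\Big)$$
and spends at most six bits per transmitted coordinate on average. Our main result is a matching lower bound on the compression term, valid for **every randomized interactive protocol**, even with unlimited local computation. For a fixed number of workers and large $d$, accuracy $\epsilon$ therefore costs $\Theta(dGR/\epsilon)$ bits for convex problems and $\Theta(dG/\sqrt{\mu\epsilon})$ bits for strongly convex ones. The same proof gives an $\Omega(d\sqrt\kappa)$ bound for quadratics of condition number $\kappa$. Stagewise learning extends the upper bound to non-smooth weakly convex problems.

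## 1 Introduction

Training a model on data held by $p$ workers leads to the problem
$$\min_{w\in\mathcal W}F(w):=\frac1p\sum_{k=1}^pF_k(w),\tag{1}$$
where $F_k$ is the average loss on worker $k$ and $\mathcal W\subseteq\mathbb R^d$ is closed and convex. When $d$ is large, exchanging full gradients is expensive. M-DSGD sends a fraction $\delta=q/d$ of each update and stores the remainder (Aji and Heafield, 2017; Stich et al., 2018).

Zhao, Gao and Li (2019) prove that M-DSGD with momentum converges on strongly convex, convex and non-convex problems. For smooth problems, later work moves $\delta$ out of the leading term (for example, Fatkhullin et al., 2023). For non-smooth convex problems, the best error-feedback rates we know are $O(1/\sqrt{\delta T})$ and, with strong convexity, $O(1/(\delta T))$ (Islamov et al., 2025; Yang et al., 2026). A second approach communicates rarely: communication sliding needs $O(1/\epsilon)$ exchanges of dense real vectors (Lan et al., 2020; see also Scaman et al., 2018).

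Much less is known about what is necessary. The polynomial lower bounds for multi-round methods restrict how iterates are formed, through span or zero-respecting conditions (Arjevani and Shamir, 2015; Scaman et al., 2018; He et al., 2023). They do not exclude a better encoding of the messages. For unrestricted protocols, the question goes back to Tsitsiklis and Luo (1987). To our knowledge, the lower bounds for this question grow only like $d\log(1/\epsilon)$, with no polynomial dependence on the accuracy or the condition number (see also Korhonen and Alistarh, 2021).

**Table 1.** Iterations needed for accuracy $\epsilon$, showing only $\delta$ and $\epsilon$.

| | strongly convex | convex | weakly convex | matched by a bound for all protocols |
|---|---|---|---|---|
| Zhao et al. (2019) | $\frac1{\delta^2\epsilon}$ (smooth) | $\tilde O(\frac1{\delta^4\epsilon^2})$ | $\frac1{\delta\epsilon^4}$ | no |
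| Islamov et al. (2025) | – | $\frac1{\delta\epsilon^2}$ | – | no |
| Yang et al. (2026) | $\frac1{\delta\epsilon}$ | $\frac1{\delta\epsilon^2}$ | – | no |
| This paper | $\frac1\epsilon+\frac1{\delta\sqrt\epsilon}$ | $\frac1{\epsilon^2}+\frac1{\delta\epsilon}$ | $\frac1{\epsilon^4}+\frac1{\delta\epsilon^3}$ | first two columns |

Our contributions are the following.

- We give a variant of M-DSGD in which sparsity and momentum enter the rate only additively. Its bit count has no logarithmic factor (Theorems 2–4).
- We prove that any protocol using $Kd$ bits has worst-case error $\Omega(GR/K)$ on convex problems and $\Omega(G^2/(\mu K^2))$ on strongly convex ones (Theorem 6). This is the principal new result.
- We deduce the minimax rates. In both cases, order $T^{-1/2}$ bits per coordinate per iteration is necessary and sufficient to keep the uncompressed rate (Corollary 7).

The upper bounds assume convexity or weak convexity of each $F_k$, whereas Zhao et al. assume it only of $F$. The bounds match for fixed $p\ge2$ and sufficiently large $d$. We prove no matching lower bound in the non-convex case.

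## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the coordinatewise product, $P_{\mathcal W}$ for the projection onto $\mathcal W$, and $w^*$ for a minimizer of (1). Set $\delta=q/d$ and $b=\beta/(1-\beta)$.

**Definition 1** (bounded gradient). A $G$-bounded stochastic gradient of $F_k$ at $w$ is a random vector $g$ with $\mathbb Eg\in\partial F_k(w)$ and $\mathbb E\|g\|^2\le G^2$.

In the upper bounds, worker $k$ can draw a fresh such vector at any point of $\mathcal W$. In particular, $F_k$ is $G$-Lipschitz there.

**Definition 2** (strong and weak convexity). A function $f$ is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. It is $c$-weakly convex if $f+\frac c2\|\cdot\|^2$ is convex.

**Definition 3** (protocol). The workers send bits, one at a time, to a server that holds no data. The earlier bits and a shared random seed determine who speaks next, when to stop, and the output $\hat w\in\mathcal W$. The cost is the total number of bits sent. All rules are measurable.

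In the lower bound, worker $k$ knows $F_k$ exactly, has private randomness and unlimited computation, and sees every message for free.

## 3 Memory-Based Distributed SGD

Let $Q_\sigma$ round each coordinate at random, without bias, to one of the two adjacent multiples of $\sigma$. We encode the multiple $j\sigma$ in $|j|+2$ bits, using a sign and a unary code. Masks come from the shared seed, so indices cost nothing.

**Algorithm 1: Anchored M-DSGD with momentum**

Input: $w_0\in\mathcal W$, $\beta\in[0,1)$, $1\le q\le d$, and $\eta,\gamma,\sigma>0$. Set $x_{0,k}=y_{-1,k}=w_0$ and $h_{0,k}=0$.

For $t=0,\dots,T-1$, on all workers $k$ in parallel:

1. Set $y_{t,k}=\beta y_{t-1,k}+(1-\beta)x_{t,k}$ and draw a stochastic gradient $g_{t,k}$ of $F_k$ at $y_{t,k}$.
2. Set $x_{t+1,k}=P_{\mathcal W}\Big(\dfrac{x_{t,k}+\eta\gamma w_t-\eta(g_{t,k}+h_{t,k})}{1+\eta\gamma}\Big)$.
3. Form the memory $u_{t,k}=x_{t+1,k}-w_t$.
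4. Draw a fresh shared mask $m_t\in\{0,1\}^d$, uniform among those with $q$ ones. Send $s_{t,k}=Q_\sigma(m_t\odot u_{t,k})$.
5. Receive $\bar s_t=\frac1p\sum_js_{t,j}$. Set $w_{t+1}=w_t+\bar s_t$ and $h_{t+1,k}=h_{t,k}+\gamma(s_{t,k}-\bar s_t)$.

Output $\hat w=P_{\mathcal W}(\tilde w)$, where $\tilde w=(bw_0+\sum_{t<T}w_t)/(T+b)$.

### 3.1 Relation to Existing Sparse Communication Methods

Take $p=1$, $\gamma=0$, no constraint and no rounding. Then
$$u_{t+1}=(\mathbf 1-m_t)\odot u_t-\eta g_{t+1},\qquad y_{t+1}=y_t+\beta(y_t-y_{t-1})-(1-\beta)\eta g_t .$$
These are the usual memory recursion and heavy-ball momentum, the latter in its primal-averaging form (Defazio, 2020).

Gradients are taken at private points, as in Xu and Huang (2022). The correction $h_{t,k}$ and the pull towards $w_t$ come from ADMM with random coordinate updates (Combettes and Pesquet, 2015). Condat et al. (2025) combine similar ingredients for smooth problems. Spreading the messages of Lan et al. (2020) over $d/q$ iterations already gives the convex orders in Table 1 when exact real numbers can be sent. Algorithm 1 attains them with momentum and $O(1)$ bits per number, which is what matching Theorem 6 requires.

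Islamov et al. (2025) state an $\Omega(1/\sqrt{\delta T})$ lower bound for zero-respecting methods. All workers in their hard instance hold the same function, which one worker could minimize alone by querying private points. That bound therefore cannot cover methods such as Algorithm 1.

## 4 Transformation Equation

A worker variable without its index $k$ denotes the $p$-tuple of all workers' values. For tuples we use $\langle v,v'\rangle=\frac1p\sum_k\langle v_k,v_k'\rangle$ and the associated norm. A single vector is identified with a constant tuple.

Like Zhao et al., we pass to an auxiliary sequence with a simpler update. Ours is $z_{t,k}=w_t+h_{t,k}/\gamma$. Step 5 gives the transformation equation
$$z_{t+1}=z_t+s_t.\tag{2}$$
Conditionally on everything before step 4,
$$\mathbb Es_t=\delta u_t,\qquad \mathbb E\|s_t\|^2\le\delta\|u_t\|^2+q\sigma^2/4.\tag{3}$$

**Theorem 1** (Transformation). If $\mathbb E\|w_0-w^*\|^2\le R^2$, then
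$$\begin{aligned}
&\sum_{t<T}\mathbb E\Big[\langle g_t,x_t-w^*\rangle+\frac\gamma2\|u_t\|^2\Big]+\frac\gamma{2\delta}\mathbb E\|z_T-w^*\|^2+\frac1{2\eta}\mathbb E\|x_T-w^*\|^2\\
&\qquad\le\frac{R^2}{2\eta}+\frac{\eta G^2T}2+\frac\gamma{2\delta}\Big(R^2+\frac{Tq\sigma^2}4\Big).
\end{aligned}$$

The memory appears on the left side, so no bound on it has to be assumed. All proofs are in the appendices.

## 5 Convergence

**Theorem 2** (convex case). Let each $F_k$ be convex and let $\mathbb E\|w_0-w^*\|^2\le R^2$. Put $\Lambda=\sqrt T+1/\delta+b$ and
$$\eta=\frac R{G\sqrt T},\qquad\gamma=\frac{\delta\Lambda G}R,\qquad\sigma=\frac R{\sqrt{qT}}.$$
Then
$$\mathbb EF(\hat w)-F(w^*)\le4GR\Big(\frac1{\sqrt T}+\frac d{qT}+\frac\beta{(1-\beta)T}\Big).$$
The expected cost is at most $6pqT$ bits.

Write $\Gamma=d/q+b$.

**Theorem 3** (strongly convex case). Let each $F_k$ be convex, let $F$ be $\mu$-strongly convex on $\mathcal W$, and let $0<\epsilon\le G^2/\mu$. Restarting Algorithm 1 gives expected error at most $\epsilon$ after
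$$T=O\Big(\frac{G^2}{\mu\epsilon}+\frac{\Gamma G}{\sqrt{\mu\epsilon}}\Big)$$
iterations in total. The expected cost is at most $6pqT$ bits.

Neither theorem assumes smoothness or bounded iterates.

## 6 Anchored M-DSGD Meets Stagewise Learning

Let $\mathcal W=\mathbb R^d$ and let each $F_k$ be $c$-weakly convex. As in Chen et al. (2019), we measure stationarity through the Moreau envelope
$$\Phi(w)=\min_v\{F(v)+c\|v-w\|^2\}.$$
Starting from $v_0=w_0$, stage $j$ applies Theorem 3 to the functions $F_k+c\|\cdot-v_j\|^2$ on the ball of radius $G/c$ around $v_j$. It uses accuracy $\epsilon^2/(16c)$ and returns $v_{j+1}$.

**Theorem 4** (non-convex case). Let $0<\epsilon\le G$ and $F(w_0)-\inf F\le\Delta$, with $\Delta>0$. For $J=\lceil16c\Delta/\epsilon^2\rceil$,
$$\frac1J\sum_{j<J}\mathbb E\|\nabla\Phi(v_j)\|^2\le\epsilon^2 .$$
The total number of iterations is
$$O\Big(\Big(1+\frac{c\Delta}{\epsilon^2}\Big)\Big(\frac{G^2}{\epsilon^2}+\frac{\Gamma G}\epsilon\Big)\Big).$$
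If $\nabla F$ is $c$-Lipschitz, the stationarity bound also holds for $\nabla F$, with $9\epsilon^2/4$ in place of $\epsilon^2$.

## 7 Choice of the Communication Budget

We now show that no choice of masks, memory or encoding improves the compression terms of Theorems 2 and 3.

Give one party a Haar-distributed unitary matrix $A\in U(n)$, and give another an independent copy $B$. Solving our hard instance will produce a vector that $AB$ nearly fixes. The next lemma limits how well any short conversation can do this. Complex inner products are conjugate-linear in the first argument.

**Lemma 5.** There is an absolute constant $C_0$ with the following property. Fix $K\ge1$ and $r\in(0,1)$, and let $n$ be large enough in terms of $K$ and $r$. Every deterministic protocol on $(A,B)$ that sends at most $Kn$ bits and outputs a unit vector $x\in\mathbb C^n$ satisfies
$$\mathbb E\operatorname{Re}\langle x,(I-rAB)^{-1}x\rangle\le C_0K .$$

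The point is that the bound does not depend on $r$. The proof considers the product $M$ of the conditional means of $A$ and $B$ given the messages. After a few extra messages, $\operatorname{tr}M^l$ approximates the conditional mean of $\operatorname{tr}(AB)^l$, so it averages to nearly zero. A large diagonal entry of $(I-rM)^{-1}-I$ must then be offset by negative entries. These contribute only $O(K)$ on average.

**Theorem 6** (lower bound). There are an absolute constant $c_0>0$ and a function $d_0$ such that the following holds. Let $p\ge2$, $K\ge1$ and $d\ge d_0(K)$. Consider any randomized protocol whose expected cost is at most $Kd$ bits on every instance.

1. For any $G,R>0$, there are convex $G$-Lipschitz functions $F_k$ on the ball of radius $R$ around $w_0$ for which
$$\mathbb EF(\hat w)-F(w^*)\ge c_0GR/K.$$
2. For any $G,\mu>0$, there are $\mu$-strongly convex $G$-Lipschitz functions $F_k$ on a ball for which
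$$\mathbb EF(\hat w)-F(w^*)\ge c_0G^2/(\mu K^2).$$
3. There are quadratics $F_k$ on $\mathbb R^d$, with all Hessian eigenvalues in a common interval $[\mu,\kappa\mu]$ and $\kappa\le K^2/c_0$, for which
$$\mathbb EF(\hat w)-F(w^*)>\tfrac15\big(F(w_0)-F(w^*)\big).$$

By part 3, reducing the error of a quadratic by a constant factor takes $\Omega(d\sqrt\kappa)$ bits. Related random-matrix lower bounds are known for matrix-vector queries (Braverman et al., 2020) and for one-pass streaming (Dagan et al., 2019). Those models do not allow arbitrary interactive messages.

**Corollary 7** (minimax rates). Fix $p\ge2$, let $T,K\ge1$, and let $d$ be sufficiently large. With $T$ stochastic gradients per worker and $Kd$ expected bits in total, the smallest worst-case expected error is
$$\Theta\Big(GR\Big(\frac1{\sqrt T}+\frac1K\Big)\Big)\ \text{(convex)},\qquad \Theta\Big(\frac{G^2}\mu\Big(\frac1T+\frac1{K^2}\Big)\Big)\ \text{(strongly convex)}.$$
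The constants depend only on $p$.

## 8 Conclusion

For convex and strongly convex problems in high dimension, compression adds one term to the rate of distributed SGD. We have identified that term up to constants. A memory-based method with momentum attains it, and no protocol does better.

The sharp dependence on $p$ and a matching bound for Theorem 4 are left open. Our proof also gives no polynomial estimate of $d_0(K)$. Some condition on the dimension is necessary, because cutting-plane protocols use $\tilde O(d^2)$ bits.

## Appendix A. Proofs of the Upper Bounds

**Proof of Theorem 1.** The point $x_{t+1,k}$ minimizes
$$\langle g_{t,k}+h_{t,k},x\rangle+\frac\gamma2\|x-w_t\|^2+\frac1{2\eta}\|x-x_{t,k}\|^2$$
over $\mathcal W$. Test its optimality condition at $w^*$, average over $k$, and use
$$\langle g_t,x_t-x_{t+1}\rangle\le\frac\eta2\|g_t\|^2+\frac1{2\eta}\|x_t-x_{t+1}\|^2.$$
This gives
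$$\langle g_t,x_t-w^*\rangle+\langle h_t+\gamma u_t,x_{t+1}-w^*\rangle\le\frac\eta2\|g_t\|^2+\frac{\|x_t-w^*\|^2-\|x_{t+1}-w^*\|^2}{2\eta}.$$
Since $\sum_kh_{t,k}=0$ and $x_{t+1}=w_t+u_t$, the second term on the left equals $\gamma\|u_t\|^2+\gamma\langle u_t,z_t-w^*\rangle$. By (2) and (3),
$$2\delta\,\mathbb E\langle u_t,z_t-w^*\rangle\ge\mathbb E\|z_{t+1}-w^*\|^2-\mathbb E\|z_t-w^*\|^2-\delta\,\mathbb E\|u_t\|^2-q\sigma^2/4 .$$
Substitute this and sum over $t$. ∎

**Proof of Theorem 2.** Step 1 says that $x_t=y_t+b(y_t-y_{t-1})$. By convexity,
$$\mathbb E\langle g_{t,k},x_{t,k}-w^*\rangle\ge\mathbb E\big[F_k(y_{t,k})-F_k(w^*)+b(F_k(y_{t,k})-F_k(y_{t-1,k}))\big].$$
Define
$$\bar y=\frac{\sum_{t<T}y_t+by_{T-1}}{T+b}=\frac{\sum_{t<T}x_t+bw_0}{T+b}.$$
Its components lie in $\mathcal W$. Sum over $t$ and apply Jensen's inequality, the Lipschitz property and the non-expansiveness of $P_{\mathcal W}$. With $e=\mathbb EF(\hat w)-F(w^*)$, we get
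$$(T+b)e\le\sum_{t<T}\mathbb E\langle g_t,x_t-w^*\rangle+bGR+G(T+b)\,\mathbb E\|\bar y-\tilde w\|.\tag{4}$$

Put $V=\sum_{t<T}\mathbb E\|u_t\|^2$, $Z^2=\mathbb E\|z_T-w^*\|^2$ and $X^2=\mathbb E\|x_T-w^*\|^2$. By (2),
$$(T+b)(\bar y-\tilde w)=\sum_{t<T}u_t-(x_T-x_0)=\frac{z_T-z_0-\sum_{t<T}(s_t-\delta u_t)}\delta-(x_T-x_0).$$
By (3), the sum in the numerator is a martingale with second moment at most $\delta V+R^2/4$. Hence the last term of (4) is at most
$$G\Big(\frac Z\delta+\frac{3R}{2\delta}+\sqrt{V/\delta}+X+R\Big).$$
Apply Theorem 1 together with
$$\frac{GZ}\delta\le\frac{\gamma Z^2}{2\delta}+\frac{G^2}{2\gamma\delta},\qquad G\sqrt{V/\delta}\le\frac{\gamma V}4+\frac{G^2}{\gamma\delta},\qquad GX\le\frac{X^2}{2\eta}+\frac{GR}2 .$$
Since $\delta\Lambda\ge1$, the result is
$$(T+b)e+\frac{\gamma V}4\le GR\Big(\sqrt T+b+\frac32+\frac3{2\delta}\Big)+\frac{5\gamma R^2}{8\delta}+\frac{3G^2}{2\gamma\delta}\le4GR\Lambda .$$
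This proves the rate. As $e\ge0$, it also gives $V\le16R^2/\delta$.

Unbiased rounding to adjacent grid points preserves expected absolute values. So the expected cost, averaged over workers, is at most
$$2qT+\frac{\delta\sqrt d}\sigma\sum_{t<T}\mathbb E\|u_t\|\le2qT+\frac{\delta\sqrt{dTV}}\sigma\le6qT.\qquad∎$$

**Proof of Theorem 3.** On $\mathcal W$ we have
$$\frac\mu2\|w-w^*\|^2\le F(w)-F(w^*)\le G\|w-w^*\|,$$
so the initial error is at most $2G^2/\mu$. Suppose the expected error before run $j$ is at most $2G^24^{-j}/\mu$. Apply Theorem 2 with $R_j=2^{1-j}G/\mu$ and $T_j=\lceil4^{j+5}+\Gamma2^{j+5}\rceil$. The new expected error is at most
$$4GR_j2^{-j-4}=2G^24^{-j-1}/\mu .$$
Stop once this is at most $\epsilon$, and sum the geometric series of the $T_j$. ∎

**Proof of Theorem 4.** The stage objectives are $c$-strongly convex and have $3G$-bounded stochastic gradients on the ball. The unconstrained minimizer $v_j^+$ of $F+c\|\cdot-v_j\|^2$ lies in that ball, and $\nabla\Phi(v_j)=2c(v_j-v_j^+)$. Strong convexity and Theorem 3 give
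$$F(v_j)\ge\Phi(v_j)+\frac{\|\nabla\Phi(v_j)\|^2}{8c},\qquad\mathbb EF(v_{j+1})\le\mathbb E\Phi(v_j)+\frac{\epsilon^2}{16c}.$$
Summing bounds the required average by $8c\Delta/J+\epsilon^2/2\le\epsilon^2$. Each stage takes $O(G^2/\epsilon^2+\Gamma G/\epsilon)$ iterations. In the smooth case $\nabla F(v_j^+)=\nabla\Phi(v_j)$, so $\|\nabla F(v_j)\|\le\frac32\|\nabla\Phi(v_j)\|$. ∎

## Appendix B. Proof of Lemma 5

Notation in Appendices B and C is independent of Algorithm 1. Let $\mathcal H=\mathbb C^{n\times n}$. For matrices and tensors, $\|\cdot\|$ is the Frobenius norm. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ for the operator and trace norms. For $D\in\mathcal H^{\otimes l}$, let
$$\|D\|_{\rm inj}=\max_{\|E_1\|=\dots=\|E_l\|=1}|\langle D,E_1\otimes\dots\otimes E_l\rangle|.$$
The symbol $\mathbb E_S$ denotes Haar expectation conditioned on $S\subseteq U(n)$. We use two standard facts.

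**Concentration** (Meckes and Meckes, 2013). There is an absolute $c_1>0$ such that every $f:U(n)\to\mathbb R$ that is 1-Lipschitz in the Frobenius norm satisfies
$$\Pr(|f-\mathbb Ef|\ge t)\le2e^{-c_1nt^2}.$$
Thus, for $K\ge1$, the $L^{Kn}$ norm of $f-\mathbb Ef$ is $O(\sqrt K)$. Conditioning on a set $S$ of measure at least $e^{-Kn}$ multiplies that norm by at most $e$. So, for an absolute constant $C_1$,
$$(\mathbb E_S|f-\mathbb Ef|^j)^{1/j}\le C_1\sqrt K\qquad(1\le j\le Kn).\tag{5}$$
Linear forms have Haar mean zero, so in particular $\|\mathbb E_SA\|\le C_1\sqrt K$.

**Schur orthogonality.** For $1\le j<n$ and $Q\in\mathcal H^{\otimes j}$,
$$\mathbb E|\langle Q,A^{\otimes j}\rangle|^2\le\|Q\|^2/n.\tag{6}$$
To see this, decompose $A^{\otimes j}$ by Schur–Weyl duality. The irreducible representation of shape $\lambda$ occurs $m_\lambda$ times, where $m_\lambda$ counts standard tableaux. Its dimension $d_\lambda$ counts semistandard tableaux with entries at most $n$, so $d_\lambda\ge\binom njm_\lambda\ge nm_\lambda$. Let $Q_{\lambda,i}$ be the corresponding diagonal blocks of $Q$. By orthogonality, the left side of (6) equals $\sum_\lambda\|\sum_{i\le m_\lambda}Q_{\lambda,i}\|^2/d_\lambda$, and Cauchy–Schwarz gives (6).

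The next lemma says when conditional tensor moments factorize. Its reduction to the injective norm follows the idea behind higher-order concentration inequalities (Latała, 2006; Adamczak and Wolff, 2015).

**Lemma 8.** Let $K\ge1$, $l\ge1$ and $n>2l$, and let $S$ have measure at least $e^{-Kn}$. Put $\bar A=\mathbb E_SA$, and define the spread of $S$ by
$$\tau=\max_{\|E\|=1}\mathbb E_S|\operatorname{Re}\langle E,A-\bar A\rangle|.$$
Then, for a constant $C$ depending only on $K$ and $l$,
$$\|\mathbb E_SA^{\otimes l}-\bar A^{\otimes l}\|^2\le C(\sqrt\tau+1/n).$$

**Proof.** Let $D=\mathbb E_SA^{\otimes l}-\bar A^{\otimes l}$, a symmetric tensor. For $1\le j\le l$, let $D_j(A)$ be the linear functional $Y\mapsto\langle D,A^{\otimes j}\otimes Y\rangle$. Applying (6) to each slice of $D$ gives $\mathbb E\|D_j(A)\|^2\le\|D\|^2/n$. So the closed set
$$\mathcal G=\Big\{A\in U(n):\sum_{j=1}^l\|D_j(A)\|^2\le2l\|D\|^2/n\Big\}$$
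has Haar measure at least $1/2$.

The function $f(A)=\operatorname{dist}(A,\mathcal G)$ is 1-Lipschitz and vanishes on $\mathcal G$. Hence $\mathbb Ef\le2\mathbb E|f-\mathbb Ef|=O(n^{-1/2})$, and (5) gives $\mathbb E_S(1+f)^l\le C$. Let $A'\in\mathcal G$ be nearest to $A$. Expanding $(A'+(A-A'))^{\otimes l}$ and using the symmetry of $D$,
$$|\langle D,A^{\otimes l}\rangle|\le\|D\|_{\rm inj}f(A)^l+\sqrt{2l/n}\,\|D\|(1+f(A))^l .$$
Also $|\langle D,\bar A^{\otimes l}\rangle|\le\|D\|_{\rm inj}\|\bar A\|^l$. Therefore
$$\|D\|^2=\mathbb E_S\langle D,A^{\otimes l}\rangle-\langle D,\bar A^{\otimes l}\rangle\le C\|D\|_{\rm inj}+C\|D\|/\sqrt n .$$
After enlarging $C$, this gives $\|D\|^2\le C(\|D\|_{\rm inj}+1/n)$.

It remains to bound $\|D\|_{\rm inj}$. For unit matrices $E_i$, put $\xi_i=\langle E_i,A\rangle$ and $\bar\xi_i=\mathbb E_S\xi_i$. Then $\mathbb E_S|\xi_i-\bar\xi_i|\le2\tau$. Let $Y_i=\prod_{j<i}|\xi_j|\prod_{j>i}|\bar\xi_j|$. Telescoping, Cauchy–Schwarz, Hölder's inequality and (5) give
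$$\Big|\mathbb E_S\prod_i\xi_i-\prod_i\bar\xi_i\Big|\le\sum_i\big(\mathbb E_S|\xi_i-\bar\xi_i|\big)^{1/2}\big(\mathbb E_S|\xi_i-\bar\xi_i|Y_i^2\big)^{1/2}\le C\sqrt\tau .$$
Thus $\|D\|_{\rm inj}\le C\sqrt\tau$. ∎

**Lemma 9.** Let $\|M\|_{\rm op}\le1$, $0<r<1$ and $Z=(I-rM)^{-1}$. Every unit vector $x$ satisfies
$$0\le\operatorname{Re}\langle x,Zx\rangle\le\operatorname{Re}\operatorname{tr}(Z-I)+4\|M\|_1+1 .$$

**Proof.** With $v=Zx$, we have $\operatorname{Re}\langle x,Zx\rangle=\operatorname{Re}\langle(I-rM)v,v\rangle\ge0$.

Split the singular value decomposition as $rM=M_0+M_1$, where $M_1$ contains the singular values above $1/2$. Put $Z_0=(I-M_0)^{-1}$. Then $\|Z_0-I\|_1\le2\|M\|_1$, and $Z-Z_0=ZM_1Z_0$ has rank at most $2\|M\|_1$.

Let $\mathcal V$ be the span of $x$ and the range of $Z-Z_0$. Take an orthonormal basis of $\mathcal V$ that contains $x$. By the first inequality, it contributes at least $\operatorname{Re}\langle x,Zx\rangle-\dim\mathcal V$ to $\operatorname{Re}\operatorname{tr}(Z-I)$. For $v\perp\mathcal V$ we have $\langle v,(Z-I)v\rangle=\langle v,(Z_0-I)v\rangle$. So an orthonormal basis of $\mathcal V^\perp$ contributes at least $-2\|M\|_1$. Finally, $\dim\mathcal V\le2\|M\|_1+1$. ∎

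**Proof of Lemma 5.** The inputs that produce a given transcript form a product set $S_A\times S_B$. Given the transcript, $A$ and $B$ are therefore independent. Denote their conditional means by $\bar A,\bar B$ and their spreads by $\tau_A,\tau_B$. We ignore transcripts of probability zero.

*Step 1: reduce the spreads.* We use an energy-increment argument of the kind used in correlation rounding (Raghavendra and Tan, 2012). Extend the protocol by up to $n$ rounds, keeping the original output $x$. In each round, the first party takes a unit matrix $E$ attaining its current spread and announces whether $\operatorname{Re}\langle E,A-\bar A\rangle>0$. The matrix $E$ is chosen as a function of the current transcript. The second party does the same for $B$.

At any stage there are at most $2^{(K+2)n}$ transcripts. Call a transcript *typical* if its probability is at least $e^{-(K+3)n}$. The others have total probability at most $e^{-n}$. For a typical transcript, both $S_A$ and $S_B$ have measure at least $e^{-(K+3)n}$. Since $\|\bar A\|^2,\|\bar B\|^2\le n$ always, (5) gives, at every stage,
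$$\mathbb E(\|\bar A\|^2+\|\bar B\|^2)\le C_2K\tag{7}$$
with $C_2$ absolute.

If $\bar A'$ is the conditional mean after one more round, then, given the current transcript,
$$\mathbb E\|\bar A'\|^2-\|\bar A\|^2=\mathbb E\|\bar A'-\bar A\|^2\ge\big(\mathbb E|\operatorname{Re}\langle E,\bar A'-\bar A\rangle|\big)^2=\tau_A^2 .$$
The same holds for $B$. By (7), one of the first $n$ stages therefore satisfies
$$\mathbb E(\tau_A^2+\tau_B^2)\le C_2K/n.\tag{8}$$
Stop at that stage and call the transcript $\Pi$. Put $M=\bar A\bar B$. Then $\|M\|_{\rm op}\le1$ and $\|M\|_1\le\|\bar A\|\|\bar B\|$, so $\mathbb E\|M\|_1\le C_2K/2$.

*Step 2: factorize powers.* Fix $l\ge1$. In the expansion
$$\operatorname{tr}(AB)^l=\sum A_{i_1j_1}B_{j_1i_2}A_{i_2j_2}\cdots B_{j_li_1},$$
each index occurs once among the $A$ factors and once among the $B$ factors. This is therefore a bilinear form of norm one in $(A^{\otimes l},B^{\otimes l})$. If $\|W\|_{\rm op}\le1$, replacing the first $A$ by $WA$ does not increase the norm.

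Let $W$ be $I$ or $xx^*$, both of which are determined by $\Pi$. On typical transcripts, (5) bounds the means and spreads in terms of $K$. Conditional independence and Lemma 8 then give
$$\big|\mathbb E[\operatorname{tr}(W(AB)^l)\mid\Pi]-\operatorname{tr}(WM^l)\big|\le C(K,l)\big(\tau_A^{1/4}+\tau_B^{1/4}+n^{-1/2}\big).$$
On the other transcripts the left side is at most $2n$. By (8), its expectation tends to zero as $n\to\infty$, uniformly over protocols.

The law of $A$ is invariant under multiplication by a phase, so $\mathbb E\operatorname{tr}(AB)^l=0$. Consequently, for each fixed $l\ge1$,
$$\mathbb E\operatorname{tr}M^l\to0,\qquad\mathbb E\langle x,(AB)^lx\rangle-\mathbb E\langle x,M^lx\rangle\to0.\tag{9}$$

*Step 3: sum the series.* The two quantities in (9) are bounded in modulus by $C_2K/2$ and $2$, for all $l$ and $n$. Multiply them by $r^l$ and sum over $l\ge1$. With $Z=(I-rM)^{-1}$, dominated convergence gives
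$$\mathbb E\operatorname{tr}(Z-I)\to0,\qquad\mathbb E\langle x,(I-rAB)^{-1}x\rangle-\mathbb E\langle x,Zx\rangle\to0 .$$
Lemma 9 now yields $\mathbb E\operatorname{Re}\langle x,(I-rAB)^{-1}x\rangle\le2C_2K+1+o(1)$. Take $C_0=2C_2+2$. ∎

## Appendix C. Proofs of Theorem 6 and Corollary 7

**Proof of Theorem 6.** Put $L=\lceil320C_0K\rceil+1$ and $N=900L$, so that $N=O(K)$. Let $n=\lfloor d/4\rfloor$, and identify the first $4n$ real coordinates of $w$ with $(x,y)\in\mathbb C^n\times\mathbb C^n$. Take $w_0=0$. Let $A,B$ be independent Haar matrices, and put $U=AB$.

*The instances.* Define
$$\rho_1(w)=\|Ay-x\|,\qquad\rho_2(w)=\|Bx-y\|,\qquad h(w)=-\frac{10}{\sqrt N}\operatorname{Re}x_1+\frac{\|w\|^2}N .$$
Let $\rho=\rho_1+\rho_2$, so that $\|Ux-x\|\le\rho(w)$. Split the workers into groups of sizes $p_1=\lfloor p/2\rfloor$ and $p_2=\lceil p/2\rceil$. Note that $p/p_i\le3$.

- For parts 1 and 2, workers in group $i$ hold $(p/p_i)\rho_i+h$ on the unit ball. These functions are 5-Lipschitz and $(2/N)$-strongly convex, and $F=\rho+h$.
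- For part 3, they hold $(p/p_i)N\rho_i^2+h$ on $\mathbb R^d$. The Hessian eigenvalues lie in $[2/N,12N+2/N]$, so $\kappa\le6N^2+1$. Here
$$F=N(\rho_1^2+\rho_2^2)+h\ge\rho+h-\frac1{2N}.\tag{10}$$

*A good event.* Let $e_1$ be the first basis vector of $\mathbb C^n$. For fixed $l\ne0$, the function $\langle e_1,U^le_1\rangle$ of the Haar matrix $U$ is $|l|$-Lipschitz and has mean zero. It therefore tends to zero in probability. Put
$$x^\circ=\sum_{|l|<N}(1-|l|/N)U^le_1 .$$
Let $\mathcal E$ be the event that $\operatorname{Re}x_1^\circ\ge0.9$ and that the Gram matrix of $(U^le_1)_{|l|\le N}$ has operator norm at most $1.1$. For large $n$, $\Pr(\mathcal E)\ge5/6$.

On $\mathcal E$ we have $\|x^\circ\|^2\le1.1N$ and $\|Ux^\circ-x^\circ\|^2\le2.2/N$. The point $(x^\circ,Bx^\circ)/(1.5\sqrt N)$, padded with zeros, thus lies in the unit ball. It satisfies $\rho_1\le1/N$, $\rho_2=0$ and $\operatorname{Re}x_1\ge0.6/\sqrt N$. In both instances this gives
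$$F(w^*)\le\frac1N-\frac6N+\frac1N=-\frac4N,\qquad F(0)=0.\tag{11}$$

*Good outputs are nearly fixed by $U$.* We claim that, on $\mathcal E$,
$$\rho(w)+h(w)<0\quad\Longrightarrow\quad x\ne0\ \text{ and }\ \|Ux-x\|\le\|x\|/L.\tag{12}$$
The hypothesis gives $|x_1|>\sqrt N\rho/10=3\sqrt L\,\rho$. Put $a_l=\langle U^le_1,x\rangle$, so that $a_0=x_1$ and $a_{l+1}-a_l=\langle U^{l+1}e_1,x-Ux\rangle$. The Gram bound yields
$$\sum_{l=0}^{L-1}|a_l|^2\le1.1\|x\|^2,\qquad\sum_{l=0}^{L-1}|a_{l+1}-a_l|^2\le1.1\rho^2 .$$
Compare $a_0$ with the smallest of $a_0,\dots,a_{L-1}$ in modulus. By Cauchy–Schwarz,
$$|x_1|\le\sqrt{1.1/L}\,\|x\|+\sqrt{1.1L}\,\rho .$$
Together with $|x_1|>3\sqrt L\,\rho$, this gives $\rho<\|x\|/L$ and proves (12).

*The contradiction.* Suppose the expected error is at most $1/N$ on every Lipschitz instance. By (11) and Markov's inequality, for each input in $\mathcal E$ the output satisfies $\rho+h<0$ with probability at least $3/4$.

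Suppose instead that the expected error is at most $|F(w^*)|/5$ on every quadratic instance. For each input in $\mathcal E$, with probability at least $3/4$ we have $F(\hat w)<F(w^*)/5\le-0.8/N$. By (10), the output again satisfies $\rho+h<0$.

In either case, treat the two groups as two parties. For large $n$ we have $Kd\le5Kn$, so cutting the protocol off at $40Kn$ bits loses probability at most $1/8$. Normalize the $x$ part of the output, using $e_1$ if it is zero or the protocol was cut off. By (12), the resulting unit vector satisfies $\|Ux-x\|\le1/L$ with probability at least $\frac34\cdot\frac56-\frac18=\frac12$. Fix all random seeds so that this remains true over the random input $(A,B)$.

Let $r=1-1/L$. For $|\lambda|=1$ we have $\operatorname{Re}(1-r\lambda)^{-1}\ge(1-r)/|1-r\lambda|^2$. The spectral theorem and Jensen's inequality give
$$\operatorname{Re}\langle x,(I-rU)^{-1}x\rangle\ge\frac{1-r}{\|(I-rU)x\|^2}.$$
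The right side is always positive, and it is at least $L/4$ when $\|Ux-x\|\le1/L$. Its expectation is therefore at least $L/8>40C_0K$. For large $n$, this contradicts Lemma 5 applied with $40K$ in place of $K$.

This proves part 3, and shows that some Lipschitz instance has expected error above $1/N$. Replace each of its functions by $(GR/5)F_k(w/R)$. The new functions are $G$-Lipschitz on the ball of radius $R$, and the error bound becomes $GR/(5N)$, which proves part 1. Choosing $R=2G/(5N\mu)$ makes them $\mu$-strongly convex, with error bound $2G^2/(25\mu N^2)$. This proves part 2. ∎

**Proof of Corollary 7.** For the upper bounds, take $\beta=0$ and $q=\min\{d,\lfloor Kd/(6pT)\rfloor\}$. For large $d$ we have $q\ge1$, $6pqT\le Kd$ and $d/(qT)\le1/T+12p/K$. Apply Theorem 2 in the convex case. In the strongly convex case, perform as many runs from the proof of Theorem 3 as fit into $T$ iterations.

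For the lower bounds, the terms in $K$ come from Theorem 6. The terms in $T$ are classical. Any method using $m$ stochastic subgradients has worst-case error $\Omega(GR/\sqrt m)$ in the convex class and $\Omega(G^2/(\mu m))$ in the strongly convex class (Nemirovski and Yudin, 1983; Agarwal et al., 2012). Take $m=pT$ and identical local functions. ∎

## References

- R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015.
- A. Agarwal, P. Bartlett, P. Ravikumar and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.
- A. F. Aji and K. Heafield. Sparse communication for distributed gradient descent. *EMNLP*, 2017.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
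- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- Z. Chen, Z. Yuan, J. Yi, B. Zhou, E. Chen and T. Yang. Universal stagewise learning for non-convex problems with convergence on averaged solutions. *ICLR*, 2019.
- P. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.*, 2015.
- L. Condat, A. Maranjyan and P. Richtárik. LoCoDL: Communication-efficient distributed learning with local training and compression. *ICLR*, 2025.
- Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- A. Defazio. Momentum via primal averaging. arXiv:2010.00406, 2020.
- I. Fatkhullin, A. Tyurin and P. Richtárik. Momentum provably improves error feedback! *NeurIPS*, 2023.
- Y. He, X. Huang, Y. Chen, W. Yin and K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.
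- R. Islamov, Y. As and I. Fatkhullin. Safe-EF: Error feedback for nonsmooth constrained optimization. *ICML*, 2025.
- J. Korhonen and D. Alistarh. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.
- G. Lan, S. Lee and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.*, 2020.
- R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 2006.
- E. Meckes and M. Meckes. Spectral measures of powers of random matrices. *Electron. Commun. Probab.*, 2013.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.
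- S. Stich, J.-B. Cordonnier and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.
- J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
- A. Xu and H. Huang. Detached error feedback for distributed SGD with random sparsification. *ICML*, 2022.
- S. Yang, D.-Y. Li and L. Zhang. Distributed online convex optimization with compressed communication: Optimal regret and applications. arXiv:2604.09276, 2026.
- S.-Y. Zhao, H. Gao and W.-J. Li. On the convergence of memory-based distributed SGD. arXiv preprint, 2019.
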